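\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof for Redundancy Detection in Linear Systems with two Variables per Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of linear inequalities often contains \emph{redundant} constraints, which follow from the others. Consider a system with $d$ variables and $n$ constraints, $s$ of them nonredundant, in which no constraint involves more than two variables. Fukuda and Szedl\'ak proved that, given an interior point, all its redundancies can be found in time $O(nd^2s\log s)$. Their proof modifies the feasibility algorithm of Hochbaum and Naor, which in turn rests on Fourier-Motzkin elimination and on a range test of Aspvall and Shiloach.

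We give a short, self-contained proof that needs none of these three tools. The idea is to exploit the interior point within each redundancy test. Plain propagation of bounds and a search over a single parameter are then enough.
\end{abstract}

\section{Introduction}
Deciding which constraints of a linear system can be discarded is a basic task of polyhedral computation. For a system $Ax\le b$ with $n$ constraints and $d$ variables, it can be done with one linear program per constraint. Clarkson \cite{Clarkson} showed that if an interior point is known, these programs need only about $s$ constraints each, where $s$ counts the nonredundant constraints.

This paper concerns the family $LI(2)$ of systems with at most two variables in each inequality. The main result of Fukuda and Szedl\'ak \cite[Theorem 2]{FS} is a deterministic, strongly polynomial algorithm that takes a system in $LI(2)$ and an interior point, and finds all redundancies in time $O(nd^2s\log s)$. We give a simpler proof of this result, with the same hypotheses and the same bound (see Theorem~\ref{thm_main}).

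The difficulty lies in testing one constraint against those already known to be nonredundant. In \cite{FS} the constraint is reversed, and the resulting system is tested for full-dimensionality. This takes three layers of argument. The first is the Aspvall-Shiloach test \cite{AS}, which locates a value relative to the range of a variable and builds on Shostak's theory of chains and cycles \cite{Shostak}. The second is the Hochbaum-Naor algorithm \cite{HN}, which uses that test to keep Fourier-Motzkin elimination small. For complete proofs of these two, \cite{FS} refers to the literature. The third adapts the elimination and its backtracking to interior points. There are newer algorithms for $LI(2)$, but they do not directly give the theorem. The feasibility algorithm of Dadush, Koh, Natura and V\'egh \cite{DKNV} takes time $O(d^2n^2)$. That of Karczmarz \cite{Karczmarz} matches the Hochbaum-Naor bound, but it is randomized, and it again uses Shostak's theory.

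Our starting point is that a general feasibility algorithm is more than the test requires, since the interior point satisfies every constraint except the reversed one. We move this point to the origin and propagate lower bounds. If a \emph{positive} bound improves along a cycle, then by convexity no solution attains it. Negative bounds may improve forever, but this is harmless, because we take the point nearest to the origin that obeys the bounds. Thus we never compute a cycle or a range, and never eliminate a variable. The only facts used without proof are that $m$ numbers can be sorted, and the upper envelope of $m$ lines computed, in time $O(m\log m)$.

The individual techniques are known. The outer loop is Clarkson's, in the form given in \cite{FS}. Propagating bounds as in the Bellman-Ford algorithm, and reading a search direction from a slope, go back to \cite{AS}. Signed copies of the variables appear in \cite{ERW,HMNT}. The search is Megiddo's parametric search, which he applied to bound propagation in \cite{Megiddo}. That paper and Oldham's algorithm for generalized shortest paths \cite{Oldham}, which also combines Bellman-Ford with parametric search, are the closest predecessors of our test. For constraints with coefficients $\pm1$, reusing a known solution is standard \cite{CM,SS}, and our choice of the nearest point reflects the known closure of solution sets in $LI(2)$ under medians (see \cite{BM}). Our contribution is to show that, from an interior point, the elementary Lemmas~\ref{lem_yes} and~\ref{lem_no} and one such search both decide the test and produce a witness.

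Section~\ref{sec_def} fixes the notation. Section~\ref{sec_main} derives the main theorem from the test for a single constraint, and Section~\ref{sec_test} supplies this test.

\section{Definitions and Preliminaries}
\label{sec_def}
Let $A\in\RR^{n\times d}$ have rows $A_j$, $j\in[n]:=\{1,\dots,n\}$, and let $b\in\RR^n$. The system $Ax\le b$ belongs to $LI(2)$ if each row has one or two nonzero entries. A constraint is \emph{nonredundant} if some point violates it and no other constraint, and \emph{redundant} otherwise. An \emph{interior point} is a point $z$ with $A_jz<b_j$ for all $j$. Time is measured in arithmetic operations and comparisons, and $\log s$ is to be read as $1$ when $s=1$.

Given an interior point $z$, translate it to the origin and divide the $j$-th constraint by $b_j-A_jz$. This takes time $O(nd)$, preserves redundancy and membership in $LI(2)$, and gives a \emph{normalized} system
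\[ Ax\le\one, \]
where $\one$ is the all-ones vector. As is implicit in \cite{FS}, we assume that no halfspace is listed twice, so the normalized rows are distinct. (If there are repetitions, the algorithm below keeps one copy of each facet-defining constraint, and its bound holds with $s$ the number of facets.)

\section{The Redundancy Detection Algorithm}
\label{sec_main}
We first state the test for a single constraint, which is proved in Section~\ref{sec_test}, and then the main theorem.

\begin{theorem}
\label{thm_test}
Let $Bx\le\one$, $cx\le1$ be a system in $LI(2)$ with $d$ variables and at most $m$ constraints in total, $m\ge2$. In time $O(d^2m\log m)$ one can find a point $x$ with $Bx\le\one$ and $cx>1$, or conclude that there is none.
\end{theorem}

\begin{theorem}[Fukuda and Szedl\'ak \cite{FS}]
\label{thm_main}
Given a system $Ax\le b$ in $LI(2)$ and an interior point $z$, the algorithm below outputs the indices of its $s$ nonredundant constraints in time $O(nd^2s\log s)$.
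\normalfont
\begin{tabbing}
123\=123\=123\=123\=123\=\kill
\>Algorithm Detect $(A,b,z)$;\\
\>\textbf{begin}\\
\>\>normalize the system to $Ax\le\one$; $R:=\emptyset$; $S:=\emptyset$;\\
\>\>\textbf{while} there is an index $r\in[n]\setminus(R\cup S)$ \textbf{do}\\
\>\>\>look for $x$ with $A_jx\le1$ for all $j\in S$ and $A_rx>1$ (Theorem~\ref{thm_test});\\
\>\>\>\textbf{if} there is none \textbf{then} add $r$ to $R$\\
\>\>\>\textbf{else} add to $S$ the $q\in[n]$ for which $(A_qx,A_q)$ is lexicographically largest;\\
\>\>\textbf{endwhile};\\
\>\>output $S$;\\
\>\textbf{end}.
\end{tabbing}
\end{theorem}

The choice of $q$ is Clarkson's ray shooting step. It is justified as follows.

\begin{observation}
\label{obs_ray}
In a normalized system, let $A_rx>0$ for some $r$, and let $q$ lexicographically maximize $(A_qx,A_q)\in\RR^{d+1}$. Then constraint $q$ is nonredundant.
\end{observation}

\begin{proof}
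For small $\delta>0$, the point $y=x+(\delta,\dots,\delta^d)^T$ satisfies $A_qy>0$ and $A_qy>A_jy$ for all $j\ne q$. Hence a suitable positive multiple of $y$ violates constraint $q$ only.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
At all times the constraints in $R$ are implied by those in $S$, and those in $S$ are nonredundant by Observation~\ref{obs_ray}. A point $x$ found by the test therefore satisfies all constraints in $R\cup S$, whereas $A_qx\ge A_rx>1$. So $q\notin R\cup S$, and every iteration classifies a new index. After $n$ iterations $R$ and $S$ partition $[n]$, and the output is correct.

Since $|S|\le s$, each test costs $O(d^2s\log s)$. An index $q$ is chosen $s$ times, at a cost of $O(nd)$ each. The total is $O(nd^2s\log s)$.
\end{proof}

This is an implementation of the Modified Clarkson algorithm of \cite{FS}. Indeed, our test succeeds exactly when the system $A_jx\le1$ $(j\in S)$, $A_rx\ge1$ is full-dimensional, and then $\mu x$ is an interior point of it for $1/(A_rx)<\mu<1$. Constraint $q$ is the first one met on the way from the perturbed origin $(\delta,\dots,\delta^d)^T$ to $\mu x$.

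\section{Testing a Single Constraint}
\label{sec_test}
We now prove Theorem~\ref{thm_test}. Let $Q=\{x\mid Bx\le\one\}$, a convex set containing the origin. Variables that occur in neither $B$ nor $c$ can be ignored, so we assume $d\le2m$. In Sections~\ref{sec_ingr} and~\ref{sec_search} we fix a number $\theta$ and look for $x\in Q$ with $cx\ge\theta$. Section~\ref{sec_disc} passes to the strict inequality $cx>1$.

\subsection{The Two Ingredients}
\label{sec_ingr}
Let $V=\{\pm1,\dots,\pm d\}$ and $N=|V|=2d$, and write $x_{-i}$ for $-x_i$. Every constraint of $Q$ can be written as $\alpha x_u+\beta x_v\le1$ with $\alpha,\beta>0$ and $u,v\in V$, where $u=v$ if it has only one variable. We record it in the two equivalent forms
\[ x_{-v}\ge\frac{\alpha x_u-1}{\beta},\qquad x_{-u}\ge\frac{\beta x_v-1}{\alpha}, \]
which we call \emph{rules}. Thus there are at most $2m$ rules $x_w\ge f(x_u)$, and in each of them $f$ is a strictly increasing affine function with $f(0)<0$.

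Likewise write $cx=\gamma x_p+\gamma'x_{p'}$ with $\gamma,\gamma'>0$ and $p,p'\in V$. For $t\in\RR$ let
\[ Q(t)=\{x\in Q\mid x_p\ge t/\gamma,\ \ x_{p'}\ge(\theta-t)/\gamma'\},\qquad T=\{t\mid Q(t)\ne\emptyset\}. \]
The union of the sets $Q(t)$ is $\{x\in Q\mid cx\ge\theta\}$. Our task is therefore to find a point of some $Q(t)$, or to show that $T$ is empty.

Let $L^0_w(t)$ be the lower bound on $x_w$ written in the definition of $Q(t)$. We take the larger of the two if $w=p=p'$, and $-\infty$ if $w\notin\{p,p'\}$. For $k=1,\dots,N$, round $k$ of the propagation sets
\begin{equation}
\label{eq_rec}
L^k_w(t)=\max\Big(\{L^{k-1}_w(t)\}\cup\{f(L^{k-1}_u(t))\mid x_w\ge f(x_u)\text{ is a rule}\}\Big),
\end{equation}
where $f(-\infty)=-\infty$. Each $L^k_w$ is either identically $-\infty$ or a maximum of finitely many affine functions. By induction on $k$,
\begin{equation}
\label{eq_valid}
x_w\ge L^k_w(t)\quad\text{for all }x\in Q(t).
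\end{equation}
The next two lemmas show that a value $\tau$ lies in $T$ if and only if the final bounds do not cross, and no positive bound was improved in the last round:
\begin{align}
L^N_w(\tau)+L^N_{-w}(\tau)\le0&\qquad\text{for all }w\in V,\label{eq_a}\\
L^N_w(\tau)\le0\ \text{ or }\ L^N_w(\tau)=L^{N-1}_w(\tau)&\qquad\text{for all }w\in V.\label{eq_b}
\end{align}
Evaluating \eqref{eq_rec} at $\tau$ and checking these conditions takes time $O(dm)$.

\begin{lemma}
\label{lem_yes}
Suppose that \eqref{eq_a} and \eqref{eq_b} hold. For $i\in[d]$ let $x_i$ be the real number nearest to $0$ with $L^N_i(\tau)\le x_i\le-L^N_{-i}(\tau)$. Then $x\in Q(\tau)$.
\end{lemma}

\begin{proof}
The point $x$ exists by \eqref{eq_a}. It satisfies $x_w\ge L^N_w(\tau)\ge L^0_w(\tau)$ for all $w\in V$, so we only need to show $x\in Q$. A constraint $\alpha x_u+\beta x_v\le1$ certainly holds if $x_u,x_v\le0$. By symmetry, assume $x_u>0$. Then $x_u=L^N_u(\tau)$ by the choice of $x$, and so $x_u=L^{N-1}_u(\tau)$ by \eqref{eq_b}. Now \eqref{eq_rec} gives $x_{-v}\ge L^N_{-v}(\tau)\ge(\alpha x_u-1)/\beta$, which is the constraint.
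\end{proof}

\begin{lemma}
\label{lem_no}
Suppose that \eqref{eq_a} or \eqref{eq_b} fails. Then one of the open half-lines $(-\infty,\tau)$ and $(\tau,\infty)$ contains $T$, and such a half-line can be found in time $O(dm)$.
\end{lemma}

\begin{proof}
It suffices to find an affine function $g$ with $g(t)<g(\tau)$ for all $t\in T$. The sign of its slope then gives the half-line. If the slope is zero, $T$ is empty and either one will do.

While evaluating \eqref{eq_rec} at $\tau$, store with each finite value $L^k_w(\tau)$ the affine function $g^k_w$ that produced it. That is, $g^0_w(t)$ is $t/\gamma$ or $(\theta-t)/\gamma'$, and $g^k_w$ is $g^{k-1}_w$ or $f\circ g^{k-1}_u$, according to a term that attains the maximum at $\tau$. This takes time $O(dm)$. We have $g^k_w\le L^k_w$ everywhere, with equality at $\tau$.

If \eqref{eq_a} fails for $w$, take $g=g^N_w+g^N_{-w}$. For $t\in T$ and $x\in Q(t)$, \eqref{eq_valid} gives $g(t)\le x_w+x_{-w}=0<g(\tau)$.

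If \eqref{eq_b} fails for $w$, take $g=g^N_w$. Say that $u$ \emph{rises} in round $k$ if $L^k_u(\tau)>L^{k-1}_u(\tau)$. A rule $x_v\ge f(x_u)$ can make $v$ rise in round $k\ge2$ only if $u$ rose in round $k-1$, as otherwise it gave the same bound one round earlier. Since $w$ rises in round $N$, tracing back the stored functions yields indices $w_0,\dots,w_N=w$ and rules $x_{w_k}\ge f_k(x_{w_{k-1}})$ such that, for $k=1,\dots,N$,
\[ w_k\text{ rises in round }k\quad\text{and}\quad g^k_{w_k}=f_k\circ g^{k-1}_{w_{k-1}}. \]
Put $\lambda_k=g^k_{w_k}(\tau)$, so that $\lambda_k=f_k(\lambda_{k-1})$. All $\lambda_k$ are positive, because $\lambda_N>0$ and each $f_k$ maps nonpositive numbers to negative ones. As $|V|=N$, there are $i<j$ with $w_i=w_j=:u$, and $\lambda_j>L^{j-1}_u(\tau)\ge\lambda_i$ because $u$ rises in round $j$.

No point of $Q$ has $x_u=\lambda_i$, since the rules with $f_{i+1},\dots,f_j$ would force $x_u\ge\lambda_j$. But $Q$ is convex and contains the origin, and $\lambda_i>0$. Hence every point of $Q$ has $x_u<\lambda_i$. For $t\in T$ and $x\in Q(t)$, \eqref{eq_valid} now gives
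\[ g^i_u(t)\le x_u<\lambda_i=g^i_u(\tau). \]
Applying the strictly increasing functions $f_{i+1},\dots,f_N$ yields $g(t)<g(\tau)$.
\end{proof}

\subsection{The Search for the Parameter}
\label{sec_search}
We maintain a nonempty open interval $I\supseteq T$. To \emph{probe} a value $\tau\in I$, check \eqref{eq_a} and \eqref{eq_b}. If both hold, the whole search ends with the point of Lemma~\ref{lem_yes}. Otherwise intersect $I$ with the half-line of Lemma~\ref{lem_no}.

To \emph{exclude} a set $Z$ of $O(m)$ numbers, sort it, and probe a median element of $Z\cap I$ as long as this set is nonempty. This takes $O(\log m)$ probes, hence time $O(dm\log m)$.

\begin{tabbing}
123\=123\=123\=123\=123\=\kill
\>Algorithm Search $(B,c,\theta)$;\\
\>\textbf{begin}\\
\>\>$I:=\RR$;\\
\>\>\textbf{for} $k=0,\dots,N$ \textbf{do}\\
\>\>\>compute the functions $L^k_w$, $w\in V$, on $I$, and exclude their breakpoints;\\
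\>\>\textbf{endfor};\\
\>\>exclude the zeros of the finite, nonconstant functions on $I$ among\\
\>\>\>$L^N_w+L^N_{-w}$, \ $L^N_w$, \ $L^N_w-L^{N-1}_w$ \ $(w\in V)$;\\
\>\>probe one point of $I$;\\
\>\>output ``$T$ is empty'';\\
\>\textbf{end}.
\end{tabbing}

\subsection{Analysis of the Search}
\label{sec_disc}
\begin{proof}[Proof of Theorem~\ref{thm_test}]
After iteration $k$ of the loop, each $L^k_w$ is affine or $-\infty$ on $I$. By \eqref{eq_rec}, the functions of the next iteration are then upper envelopes of $O(m+d)=O(m)$ known lines in total. So they have $O(m)$ breakpoints in total and can be computed in time $O(m\log m)$. The same is clear for $k=0$. Each of the $N+2$ exclusions costs $O(dm\log m)$, so the search takes time $O(d^2m\log m)$.

If the search returns a point $x$, then $x\in Q$ and $cx\ge\theta$ by Lemma~\ref{lem_yes}. Suppose it does not. After the last exclusion, every comparison in \eqref{eq_a} and \eqref{eq_b} has the same outcome throughout $I$. One of the two conditions failed at the final probe, so it fails on all of $I$. By Lemma~\ref{lem_no}, no point of $I$ lies in $T$. Since $T\subseteq I$, the set $T$ is indeed empty.

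To decide $cx>1$, we use the usual symbolic perturbation $\theta=1+\epsilon$. No slope depends on $\theta$. The quantities that do depend on it (intercepts, crossing points, probed values and function values) are only added, subtracted, compared, and multiplied by numbers independent of $\theta$. They therefore have the form $\rho+\rho'\epsilon$, and we store them as pairs $(\rho,\rho')$ and compare them lexicographically. At constant overhead, this reproduces the run of the search for all sufficiently small real $\epsilon>0$. Hence it returns a point $x=x'+\epsilon x''$ if and only if $cx>1$ somewhere on $Q$. In that case $Bx\le\one$, $cx\ge1+\epsilon$ are at most $m$ linear inequalities in the one unknown $\epsilon$. They have a positive solution, which we find in time $O(m)$ and substitute.
\end{proof}

For rational input, all numbers also have polynomial size. Each affine piece of a bound is a composition of at most $2d+1$ functions read off from the input. Each excluded value is a zero of one such piece, or of the sum or difference of two. For the final probe we take the midpoint of $I$, a point at distance $1$ from its only endpoint, or $0$ if $I=\RR$. Only the index sets $R$ and $S$ pass from one test to the next. Thus the algorithm of Theorem~\ref{thm_main} is strongly polynomial.

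Here, as in \cite[Theorem 2]{FS}, the interior point is part of the input. Finding such a point in time $O(d^2n\log n)$ is a separate result of \cite{FS}, which we neither use nor reprove.

\end{document}
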